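# The Minimax Risk of Biases and Community Effects in Matrix Completion under Unknown Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpretable matrix completion methods report a global bias, user and item biases and community effects along with their predictions. We determine how accurately these quantities can be estimated when the sampling distribution is unknown and may depend on the matrix. One formula gives the minimax risk up to absolute constants, for all dimensions, ranks, numbers of communities and sampling rates up to $1/2$, with no assumption on coherence or singular values. Ignorance of the sampling distribution leaves the rate of completion unchanged, but it can slow the estimation of the components polynomially. If completion has mean squared error $\rho$, the global bias can be estimated with mean squared error $\rho^2$ and no better. When users outnumber items, the item biases are as hard to estimate as the whole matrix. We also find the minimax error of each coefficient for arbitrary side information. Finally, we show that the obstruction persists for flat factors under sampling arbitrarily close to uniform.

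## I. Introduction and related work

Matrix completion is usually judged by its predictions, but the quantity of interest is often an average of the completed matrix. (1) A streaming service asks how good a movie is over all users, including those who did not watch it. (2) A retailer asks which age groups like which product categories. (3) An economist asks what the mean outcome in a panel would have been without a treatment. We keep to the language of users, items and ratings.

Orthogonal inductive matrix completion (OMIC), due to Ledent, Alves and Kloft [1], was designed for such questions. It splits the ground truth into orthogonal components,
$$R=\sum_{k,l}X^{(k)}R^{(k,l)}(Y^{(l)})^\top ,$$
which are read as biases, community effects and individual interactions. The simulations in [1] measure how well the biases are recovered under non-uniform sampling. The generalization bounds there, however, concern only the sum.

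The components are orthogonal when all entries have equal weight. They need not be orthogonal on the observed entries, since users choose what to rate. An undetected interaction can therefore pass for a bias. We determine how much of this confusion is unavoidable.

Let $R$ be a bounded $m\times n$ matrix of rank at most $r$. Assume only that the observed set contains a uniform sample of rate $p$. We wish to estimate the block means defined by $a$ user communities and $b$ item communities. Set
$$N=pmn,\qquad D=\min(r,a,b)(a+b),\qquad \rho_1=\frac{r}{pm},\qquad \rho_2=\frac{r}{pn}.$$
We prove that the minimax mean squared error has the order of
$$\Psi=\min\Big\{1,\ \frac DN+\rho_1\min(1,a\rho_1)+\rho_2\min(1,b\rho_2)\Big\}. \tag{1}$$
The term $D/N$ is the risk under known sampling. The other two terms are what one would pay if $r/p$ rows and $r/p$ columns were erased entirely.

The paper makes four contributions.

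1. We prove (1) with absolute constants in both directions. For independently sampled entries it holds up to a logarithmic factor (Theorem III.1).
2. For arbitrary side information, we find the minimax error of every entry of every $R^{(k,l)}$, again up to absolute constants (Theorem III.2).
3. We prove a lower bound for the global bias in which all factors are sign vectors and all sampling probabilities are $(1\pm o(1))p$ (Theorem III.3).
4. We give a convex correction that can be applied to any low-rank fit and attains (1) for square matrices in a broad range of parameters (Proposition II.1).

### A. Related work

Guarantees under non-uniform sampling mostly concern the whole matrix [2], [3]. Projecting an optimal completion onto a component gives the rate $\rho_1+\rho_2$, and (1) says exactly when this can be improved. Robin et al. [4] estimate sparse main effects together with a low-rank interaction. Agarwal, Choi and Yuan [5] study a four-component model close to OMIC, with the sum as their main target.

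Inference on linear forms is available for incoherent matrices with large singular values [6], [7]. Lower bounds for weak factors appear in [7], [8]. Abadie et al. [9] estimate column averages by doubly robust methods, assuming that the sampling probabilities are bounded away from zero and can themselves be estimated. We make none of these assumptions.

The closest work is that of Armstrong, Weidner and Zeleneev [10]. Building on augmented minimax linear estimation [11], they debias one regression coefficient in a fully observed panel with weak factors, using weights of small spectral norm. Proposition II.1 adapts their idea. It does not reach (1) for general rectangular matrices, for which we need a new estimator. To our knowledge, the minimax risk of an entire component under unknown sampling had not been determined.

We also borrow several ideas. The sampling model, and the search for a well-behaved subsample, follow Cheng and Ge [12]. Fitting by a multiscale norm of the residuals is classical in regression [13]. Our lower bounds perturb outcomes and sampling probabilities together, as in Robins et al. [14]. They match moments by polynomial duality, as in Wu and Yang [15] and Zeng et al. [16].

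## II. Description of the model and estimation procedure

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm Fr}$ for the spectral, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ and the product $\odot$ are entrywise. The all-ones matrix is $J$, and $1_S$ is the indicator matrix of a set $S$. The letters $c,C$ denote positive absolute constants.

### A. The model

An *instance* consists of the following.

- A matrix $R\in[-1,1]^{m\times n}$ of rank at most $r$, where $r\ge1$.
- Independent ratings $Z_{ij}\in[-1,1]$ with $\mathbb EZ_{ij}=R_{ij}$.
- Random sets of entries $\Omega_0\subseteq\Omega$, jointly independent of $Z$, such that $\Omega_0$ contains each entry independently with probability $p$.

The estimator knows $r$ and $p$. It sees $\Omega$ and the ratings on $\Omega$, but it does not see $\Omega_0$. The law of $\Omega$ is otherwise arbitrary and may depend on $R$.

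An instance has *independent sampling* if entries are observed independently, with probabilities $p_{ij}\ge p$. Such an $\Omega$ can always be thinned to produce $\Omega_0$.

Users are partitioned into $a$ known communities of size $\alpha=m/a$, and items into $b$ known communities of size $\beta=n/b$. Let $\Sigma(A)\in\mathbb R^{a\times b}$ be the matrix of block sums of $A$, and let $\mu(A)=\Sigma(A)/(\alpha\beta)$. For $V\in\mathbb R^{a\times b}$, let $\overline V$ be the $m\times n$ matrix equal to $V_{uv}$ on block $(u,v)$. Put $q=p\alpha\beta=N/(ab)$.

The minimax risk is
$$\mathcal R=\inf_{\hat\mu}\ \sup_{\text{instances}}\ \mathbb E\,\frac{\|\hat\mu-\mu(R)\|_{\rm Fr}^2}{ab}.$$
We write $\mathcal R_{\rm ind}$ when the supremum is restricted to independent sampling. We write $\mathcal R_{\rm known}$ when, in addition, the $p_{ij}$ are given to the estimator.

### B. Examples

The matrix $\overline{\mu(R)}$ is the community component of the OMIC+ model of [1], and our loss is its squared error per entry. Other components correspond to extreme partitions.

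- The choice $(a,b)=(1,1)$ gives the global bias.
- The choices $(m,1)$ and $(1,n)$ give the user means and item means. Centering them gives the user and item biases.
- The choice $(m,b)$ gives the affinity of each user for each genre.
- The choice $(m,n)$ gives the whole matrix.

### C. The estimator

A *rectangle* $Q$ is the product of a union of $s\ge1$ user communities and a union of $t\ge1$ item communities. Its complexity is
$$\nu(Q)=\alpha s\log\frac{ea}{s}+\beta t\log\frac{eb}{t}.$$
This is at least the number of rows plus columns of $Q$, and it equals $m+n$ for the full rectangle.

Let $\mathcal H_Q$ be the set of matrices supported on $Q$ with rank at most $2r$ and entries in $[-1,1]$. Give $H\in\mathcal H_Q$ the weight
$$w_Q(H)=r\nu(Q)\max\Big\{1,\frac{p\|H\|_{\rm Fr}^2}{r\nu(Q)}\Big\}^{3/4}.$$
The *tests* of the pair $(Q,H)$ are the matrices
$$H,\qquad H\odot H,\qquad \overline V\odot H\quad\text{with }\|V\|_\infty\le1,\ \|V\|_{\rm Fr}^2\le\nu(Q).$$
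Define the seminorm
$$\Gamma(A)=\max\Big\{\sup_{Q,H,B}\frac{|\langle A,B\rangle|}{w_Q(H)},\ \frac{\|\Sigma(A)\|}{\sqrt{q(a+b)}}\Big\},$$
where $B$ ranges over the tests of $(Q,H)$. The second term is omitted if $q<1$. Let $\sigma$ be a matrix of independent uniform signs.

**Algorithm 1.**

1. Without looking at the ratings, choose $\Omega'\subseteq\Omega$ to minimize
$$\operatorname{score}(\Omega')=\Gamma(1_{\Omega'}-pJ)^8+\mathbb E_\sigma\Gamma(\sigma\odot1_{\Omega'})^8 .$$
2. Choose $\hat R$ to minimize $\Gamma(1_{\Omega'}\odot(Z-F))$ over $F\in[-1,1]^{m\times n}$ of rank at most $r$.
3. Return $\mu(\hat R)$.

Step 1 finds a subsample that looks at least as uniform as the hidden set $\Omega_0$. Step 2 makes the fit accurate on all rectangles at once, which limits how much of the error can gather in a few communities. The algorithm is not computationally efficient.

### D. A polynomial-time correction

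On each block $(u,v)$, let $W^{uv}$ minimize $\|W^{uv}-J\|$ among matrices that vanish outside $\Omega$. This is a convex program with no hyperparameter. Assemble the blocks into a matrix $W$. Given a fit $F$, set
$$\hat\mu_F=\mu\big(F+W\odot(Z-F)\big).$$

**Proposition II.1.** *Suppose $p(\alpha+\beta)\ge\log(2mn)$. With probability at least $0.9$, every $F$ of rank at most $r$ satisfies*
$$\frac{\|\hat\mu_F-\mu(R)\|_{\rm Fr}^2}{ab}\le C\Big(\frac{ab}{N}+(a\rho_1+b\rho_2)\frac{\|F-R\|_{\rm Fr}^2}{mn}\Big).$$

For example, let $m=n$, write $\rho=\rho_1=\rho_2\le1$, and suppose $\min(a,b)\le r^2/p$. If $F$ has error $O(\rho)$ per entry, the bound is $O((a+b)\rho^2)$. This matches (1) when $(a+b)\rho\le1$. Otherwise $\mu(F)$ already matches (1). For independent sampling with $p\le p_{ij}\le Cp$, such an $F$ is obtained by truncating the singular value decomposition of the estimator of [3].

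## III. Minimax bounds

All proofs are in the appendices.

### A. Biases and community effects

**Theorem III.1.** *For all $m,n,r,a,b$ as above and all $0<p\le1/2$,*
$$c\,\Psi\le\mathcal R\le C\,\Psi .$$
*The upper bound is attained by Algorithm 1 and holds for all $p\le1$. Moreover,*
$$\frac{c\,\Psi}{\log^2(2mn)}\le\mathcal R_{\rm ind}\le C\,\Psi,\qquad \mathcal R_{\rm known}\asymp\min\Big\{1,\frac DN\Big\}.$$

The table gives the orders when $m\ge n$ and the guaranteed mean number of ratings per user is $d=pn\ge r$.

| Target | $(a,b)$ | Known sampling | Unknown sampling |
|---|---|---|---|
| Whole matrix | $(m,n)$ | $r/d$ | $r/d$ |
| Global bias | $(1,1)$ | $1/(md)$ | $r^2/d^2$ |
| Genre means | $(1,b)$ | $b/(md)$ | $\min(r/d,\ br^2/d^2)$ |
| Item means | $(1,n)$ | $n/(md)$ | $r/d$ |
| User means | $(m,1)$ | $1/d$ | $1/d+r^2/d^2+rn/(md)$ |

Under unknown sampling, adding users does not improve the worst-case rate for the global bias, the genre means or the item means. The usual order of difficulty can even be reversed. If $d\ge r^2$ and $m\ge rn$, the item means have $r$ times the risk of the user means, although each item is guaranteed $m/n$ times as many ratings as each user.

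**Remark.** For $m,n\ge2$ the centered biases have the same rates as the means. Centering is an orthogonal projection, so the upper bounds carry over. For the converse, set half of the rows to zero. Subtracting their average estimated bias recovers the means of the other rows, at a constant factor in the loss. The same argument applies to columns.

### B. Arbitrary side information

Every entry of $R^{(k,l)}=(X^{(k)})^\top RY^{(l)}$ has the form $x^\top Ry$. Let $\|x\|_{(k)}$ be the sum of the $k$ largest values of $|x_i|$, or $\|x\|_1$ if $k$ exceeds the dimension.

**Theorem III.2.** *Let $p\le1/2$ and $k=\lceil r/p\rceil$. For every $x\in\mathbb R^m$ and $y\in\mathbb R^n$,*
$$\inf_{\hat\theta}\ \sup_{\text{instances}}\ \mathbb E|\hat\theta-x^\top Ry|\ \asymp\ \|x\|_{(k)}\|y\|_1+\|x\|_1\|y\|_{(k)} .$$
*Under independent sampling, the lower bound holds after division by $\log(2mn)$.*

With known probabilities, inverse probability weighting has error at most $\|x\|_2\|y\|_2/\sqrt p$, the same bound for all orthonormal side information. Theorem III.2 shows that under unknown sampling the error depends on how the side information is spread over users and items.

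### C. Nearly uniform sampling

The lower bounds above use factors supported on few rows or columns. One might hope that flat factors and mild non-uniformity would restore the rate $N^{-1/2}$ for the global bias. They do not.

**Theorem III.3.** *Let $p,\epsilon\in(0,1/4]$ and suppose $p\sqrt{mn}\ge Cr\epsilon^{-2}\log(2mn)$. Consider independent sampling with $|p_{ij}/p-1|\le\epsilon$, ratings in $\{\pm1\}$, and mean matrices of the form*
$$R=c_0J+\sum_{s=1}^rc_s\,u^s(v^s)^\top,\qquad u^s\in\{\pm1\}^m,\quad v^s\in\{\pm1\}^n .$$
*On this class, every estimator of the mean entry of $R$ has worst-case expected absolute error at least*
$$\frac{c\,r}{p\sqrt{mn}\,\log^2(2r)} .$$

For $m\asymp n$ this matches the upper bound of Theorem III.1 up to $\log^2(2r)$. For fixed rank and $N=n\log^2n$, the optimal error is therefore of order $1/\log^2n$. With known probabilities it is $O(1/(\sqrt n\log n))$.

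## IV. Conclusion

An orthogonal decomposition makes biases and community effects well defined, and formula (1) says how far the data can determine them. Under unknown sampling, their accuracy depends on the rank of the whole matrix as well as on their own dimension.

We have not settled whether a logarithmic gain is possible under independent sampling. We also leave open whether (1) can be attained in polynomial time for all shapes, and how far incoherence improves the rates beyond the case covered by Theorem III.3.

## Appendix A. Proofs of the upper bounds

The external results we use are stated in Appendix D. Throughout, $\eta=\sigma\odot1_{\Omega_0}$.

### A. The seminorm of a random sample

**Lemma A.1.** *Fix a submatrix with $k$ rows and columns in total. Let $H$ range over the matrices supported on it with $\|H\|_\infty\le1$ and $\|H\|_*\le\tau$. Then*
$$\mathbb E\sup_H\langle\eta,H\rangle\le C(\tau\sqrt{pk}+k).$$

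*Proof.* Restrict $\eta$ to the submatrix. If $pk\le2$, use $\mathbb E\|\eta\|_1\le pk^2/4\le k$.

Otherwise, note that $\eta$ is the difference of two matrices of the form $A-\mathbb EA$, where $A$ has independent Bernoulli$(p/2)$ entries. It suffices to treat one of them. View $A$ as a bipartite graph on $k$ vertices, and put $d=pk/2\in[1,k]$.

Call a vertex heavy if its degree $X$ exceeds $8d$. Since $\mathbb Ee^X\le e^{2d}$,
$$\mathbb P(X>8d)\le e^{-6d},\qquad \mathbb E[X;X>8d]\le8de^{-6d}\le1 .$$
Thus the expected number of edges at heavy vertices is at most $k$. Also, there are more than $10k/d$ heavy vertices with probability at most $d^{-2}$.

Delete the edges at heavy vertices to obtain $A'$. By Lemma D.3, $\|A'-\mathbb EA\|\le C\sqrt d$ outside an event of probability at most $2d^{-2}$. Outside that event the supremum is at most $C\tau\sqrt d+\|A-A'\|_1$. On that event it is at most $\|A-\mathbb EA\|_1$, whose $L^2$ norm is at most $Ckd$. By Cauchy–Schwarz, the event contributes at most $Ck$. ∎

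**Proposition A.2.** $\mathbb E\,\Gamma(\eta)^8\le C$.

*Proof.* Fix $Q$, write $\nu=\nu(Q)$, and fix $\lambda\in\{1,2,4,\dots\}$. Let $H$ range over the members of $\mathcal H_Q$ with $p\|H\|_{\rm Fr}^2\le\lambda^2r\nu$. These satisfy $\|H\|_*\le\lambda r\sqrt{2\nu/p}$, so Lemma A.1 gives
$$\mathbb E\sup_H|\langle\eta,H\rangle|\le C\lambda r\nu. \tag{2}$$
By contraction, conditionally on $\Omega_0$, the same bound holds for the tests $H\odot H$.

For the tests $\overline V\odot H$, let
$$g_{uv}(H)=\Sigma(\eta\odot H)_{uv},\qquad \phi(x)=\max_{|z|\le1}(xz-\lambda z^2/2).$$
The function $\phi$ is 1-Lipschitz and satisfies $0\le\phi(x)\le x^2/(2\lambda)$. Hence
$$|\langle\eta,\overline V\odot H\rangle|\le\frac{\lambda\nu}2+\sum_{u,v}\phi(g_{uv}(H)),\qquad \sum_{u,v}\mathbb E\phi(g_{uv}(H))\le\frac{\lambda r\nu}2 .$$
The blocks are independent. Symmetrization with one new sign $\sigma'_{uv}$ per block, followed by contraction, gives
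$$\mathbb E\sup_H\sum_{u,v}\big[\phi(g_{uv}(H))-\mathbb E\phi(g_{uv}(H))\big]\le2\,\mathbb E\sup_H\sum_{u,v}\sigma'_{uv}g_{uv}(H).$$
Flipping the signs of blocks preserves the law of $\eta$, so (2) bounds the right side.

Let $F_{Q,\lambda}$ be the supremum of $|\langle\eta,B\rangle|$ over all three kinds of test. We have shown that $\mathbb EF_{Q,\lambda}\le C\lambda r\nu$. Every test has $\|B\|_\infty\le1$ and $p\|B\|_{\rm Fr}^2\le\lambda^2r\nu$. For $h\ge4$, Lemma D.2 with $x=h\lambda\nu$ yields
$$\mathbb P\big(F_{Q,\lambda}>Ch\lambda^{3/2}r\nu\big)\le e^{-h\lambda\nu}\le e^{-2\nu}e^{-h\lambda},$$
where we used $\nu\ge2$.

Since $\binom as\le(ea/s)^s$, we have $\sum_Qe^{-2\nu(Q)}\le(\sum_{s\ge1}e^{-s})^2\le1$. A union bound over $Q$ and $\lambda$ therefore costs at most $2e^{-h}$. For any $H\in\mathcal H_Q$, the smallest admissible $\lambda$ satisfies $\lambda^{3/2}r\nu\le2^{3/2}w_Q(H)$. So the first term of $\Gamma(\eta)$ exceeds $Ch$ with probability at most $2e^{-h}$.

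Now let $q\ge1$. The entries of $\Sigma(\eta)$ are independent and centered, with variance $q$ and fourth moment at most $4q^2$. Lemma D.4(i) gives $\mathbb E\|\Sigma(\eta)\|\le C\sqrt{q(a+b)}$. This norm is the supremum of $\langle\eta,\overline{zz'^\top}\rangle$ over unit vectors $z,z'$. By Lemma D.2 with $v=q$ and $x=h$, the second term of $\Gamma(\eta)$ exceeds $Ch$ with probability at most $e^{-h}$. Integrating the two tails finishes the proof. ∎

### B. Proof of the upper bound in Theorem III.1

Write $\omega=1_{\Omega'}$ and
$$\gamma=1+\Gamma(\omega-pJ)+\Gamma(\omega\odot(Z-R)).$$

*Step 1: moments of $\gamma$.* The set $\Omega_0$ is a candidate in the first step of Algorithm 1. By symmetrization,
$$\mathbb E\operatorname{score}(\Omega')\le\mathbb E\operatorname{score}(\Omega_0)\le(2^8+1)\,\mathbb E\,\Gamma(\eta)^8 .$$
The set $\Omega'$ is independent of $Z$, and $|Z_{ij}|\le1$. Lemma D.1 therefore gives
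$$\mathbb E\big[\Gamma(\omega\odot(Z-R))^8\mid\Omega\big]\le2^8\,\mathbb E_\sigma\Gamma(\sigma\odot\omega)^8 .$$
By Proposition A.2, $\mathbb E\gamma^8\le C$. The rest of the argument is deterministic.

*Step 2: accuracy on every rectangle.* Let $\Delta=(\hat R-R)/2$. The minimality of $\hat R$ and the triangle inequality give
$$\Gamma(\omega\odot\Delta)\le\Gamma(\omega\odot(Z-R)).$$
For a rectangle $Q$, the matrix $H=1_Q\odot\Delta$ lies in $\mathcal H_Q$, and
$$p\|H\|_{\rm Fr}^2=\langle\omega\odot\Delta,H\rangle-\langle\omega-pJ,H\odot H\rangle\le\gamma\,w_Q(H).$$
Solving this inequality, we get
$$p\|H\|_{\rm Fr}^2\le\gamma^4r\nu(Q),\qquad w_Q(H)\le\gamma^3r\nu(Q). \tag{3}$$

Let $G=\Sigma((\omega-pJ)\odot\Delta)$. Suppose that $V$ is supported on the blocks of $Q$, with $\|V\|_\infty\le1$ and $\|V\|_{\rm Fr}^2\le\nu(Q)$. Then
$$|\langle V,G\rangle|=|\langle\omega-pJ,\overline V\odot H\rangle|\le\gamma^4r\nu(Q). \tag{4}$$

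Put $E=\mu(\Delta)$ and $L=\|E\|_{\rm Fr}^2/(ab)$. The loss of the algorithm is $4L$. By Jensen's inequality and (3) for the full rectangle,
$$L\le\min\{1,\ \gamma^4(\rho_1+\rho_2)\}. \tag{5}$$
If $q<1$, then $a\rho_1>1$ and $b\rho_2>1$, so (5) already gives $L\le\gamma^4\Psi$. From now on assume $q\ge1$ and $E\ne0$.

*Step 3: the error of the block means.* We have $qE=\Sigma(\omega\odot\Delta)-G$, and $E$ has rank at most $2\min(r,a,b)$. Taking the inner product with $E$ gives
$$NL\le\gamma\sqrt{2qD}\,\|E\|_{\rm Fr}+|\langle E,G\rangle|. \tag{6}$$

Set $\tau=\|E\|_{\rm Fr}/\sqrt{\max(a,b)}$, and let $E'$ be $E$ clipped to $[-\tau,\tau]$. Then
$$E=E'+\int_\tau^\infty V^h\,dh,\qquad V^h_{uv}=\operatorname{sign}(E_{uv})\,1\{|E_{uv}|>h\}.$$
Inequality (4) applies to $E'/\tau$ on the full rectangle, so
$$|\langle E',G\rangle|\le\gamma^4r(m+n)\tau .$$

For $h\ge\tau$, the matrix $V^h$ has $k\le\max(a,b)$ nonzero entries. If $k\ge1$, they lie in a rectangle $Q$ with $s=\min(k,a)$ and $t=\min(k,b)$. This rectangle satisfies
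$$k\le\nu(Q)\le\alpha\sum_{l\le s}\log\frac{ea}l+\beta\sum_{l\le t}\log\frac{eb}l .$$
Let $1\ge E^*_1\ge E^*_2\ge\cdots$ be the absolute values of the entries of $E$. Apply (4) to $V^h$ and integrate over $h$:
$$|\langle E-E',G\rangle|\le\gamma^4r\Big(\alpha\sum_{l\le a}E_l^*\log\frac{ea}l+\beta\sum_{l\le b}E^*_l\log\frac{eb}l\Big).$$
We have $\sum_{l\le a}\log(ea/l)\le2a$ and $\sum_{l\le a}\log^2(ea/l)\le5a$. Hence the first sum is at most $3a\min(1,\sqrt{bL})$. Likewise the second is at most $3b\min(1,\sqrt{aL})$.

Substitute these bounds in (6) and divide by $N$:
$$\begin{aligned}L\le{}&\gamma\sqrt{2DL/N}+3\gamma^4\rho_2\min(1,\sqrt{bL})+3\gamma^4\rho_1\min(1,\sqrt{aL})\\&+\gamma^4(\rho_1+\rho_2)\sqrt{\min(a,b)L}.\end{aligned}$$
One of the four terms is at least $L/4$. In the first three cases, $L$ is at most $C\gamma^8$ times $D/N$, $\rho_2\min(1,b\rho_2)$ or $\rho_1\min(1,a\rho_1)$, respectively. In the fourth case, put $\rho=\max(\rho_1,\rho_2)$. Together with (5), we get
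$$L\le C\gamma^8\rho\min\big(1,\min(a,b)\rho\big).$$
Since also $L\le1$, every case gives $L\le C\gamma^8\Psi$. Step 1 completes the proof. ∎

### C. The upper bound under known sampling

With known probabilities, the estimator can produce $\Omega_0$ by thinning.

If $q\ge1$, let $\hat\mu$ be a best rank-$r$ approximation of $M=\Sigma(1_{\Omega_0}\odot Z)/q$. Then
$$\|\hat\mu-\mu(R)\|_{\rm Fr}^2\le8\min(r,a,b)\|M-\mu(R)\|^2 .$$
Lemma D.1 and Proposition A.2 give $\mathbb E\|M-\mu(R)\|^2\le C(a+b)/q$. The risk is thus at most $CD/N$.

If $q<1$, keep one uniformly chosen rating of $\Omega_0$ from each block that it meets. As in [1], the variation inside a block then acts as noise. We obtain an $a\times b$ instance with mean $\mu(R)$, rank at most $\min(r,a,b)$ and sampling rate at least $q/2$. The upper bound just proved, with singleton communities, gives $CD/N$.

In both cases, the zero estimator has risk at most 1. ∎

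### D. Proof of the upper bound in Theorem III.2

The model is invariant under permutations and sign changes of rows and columns. We may therefore assume that $x$ and $y$ are nonnegative and nonincreasing. Set $x_{m+1}=y_{n+1}=0$, and let $S_{st}$ be the sum of the top left $s\times t$ submatrix of $R$. Then
$$x^\top Ry=\sum_{s,t}(x_s-x_{s+1})(y_t-y_{t+1})S_{st}.$$
Apply Theorem III.1 to each such submatrix with $a=b=1$. In this case $D/N\le\rho_1^2+\rho_2^2$. We obtain estimators with
$$\mathbb E|\hat S_{st}-S_{st}|\le Cst\min\Big\{1,\frac ks+\frac kt\Big\}\le C\big(t\min(s,k)+s\min(t,k)\big).$$
Substitute them in the sum, and use
$$\sum_s(x_s-x_{s+1})\min(s,k)=\|x\|_{(k)},\qquad \sum_s(x_s-x_{s+1})s=\|x\|_1,$$
together with the same identities for $y$. ∎

### E. Proof of Proposition II.1

The restriction of $1_{\Omega_0}/p$ to a block is feasible for that block's program. By Lemma D.4(ii) and a union bound, with probability at least $0.95$ every block satisfies
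$$\|W^{uv}-J\|^2\le\Lambda:=C(\alpha+\beta)/p .$$
Condition on an $\Omega$ with this property. We have
$$\hat\mu_F-\mu(R)=\mu(W\odot(Z-R))+\mu((W-J)\odot(R-F)).$$

For the first term, $\|W^{uv}\|_{\rm Fr}^2\le2\alpha\beta+2\min(\alpha,\beta)\Lambda\le C\alpha\beta/p$. Each entry is therefore centered with variance at most $C/q=Cab/N$. Markov's inequality bounds their mean square by $Cab/N$ with probability at least $0.95$.

For the second term, let $A^{uv}$ be block $(u,v)$ of $R-F$. It has rank at most $2r$. By spectral–nuclear duality, the square of entry $(u,v)$ is at most $2r\Lambda\|A^{uv}\|_{\rm Fr}^2/(\alpha\beta)^2$. Average over blocks and use $r(\alpha+\beta)/(p\alpha\beta)=a\rho_1+b\rho_2$. ∎

## Appendix B. Proofs of the lower bounds

### A. Hiding a set of columns

**Lemma B.1.** *Let $p\le1/2$. There is an integer $g\ge1/(4p)$ with the following property. For every set $T$ of at most $rg$ columns, there are two priors on instances such that*
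$$\mathbb E_\pm R=\pm\theta\,1_{[m]\times T}\quad\text{with }\theta\ge1/3,$$
*and the two laws of the data are within total variation distance $1/(6mn)$. For independent sampling, the same holds with an integer $g\ge c/(p\log(2mn))$.*

*Proof.* Split $T$ into at most $r$ groups of at most $g$ columns. A *cell* is the intersection of a row with a group. Give each cell an independent sign $z$. Let $R=z$ on that cell and $R=0$ outside $T$, so that $R$ has rank at most $r$. Take $Z=R$, and sample uniformly outside $T$. Different cells are sampled independently.

*General sampling.* Take $g=\lfloor1/(2p)\rfloor$. A cell meets $\Omega_0$ with some probability $\pi_0\le1/2$. Under the prior $\pm$, let $z=\pm1$ with probability $2/3$.

Suppose that $z$ takes its less likely value and $\Omega_0$ misses the cell. Then, with probability $\pi_0/(1-\pi_0)$, add a fresh Bernoulli$(p)$ pattern conditioned to be nonempty. Given the less likely sign, this doubles the probability of every nonempty pattern. Each nonempty pattern is thus seen equally often with either sign. The two laws of the data coincide, and $\theta=1/3$.

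*Independent sampling.* If $p>1/9$, use the same construction with $g=1$. Otherwise let $K_0=\lceil\log_2(6m^2n^2)\rceil$. Let $K\ge1$ be the largest integer at most $K_0$ for which $\Lambda=(2K+1)^2\le1/p$.

Equip the polynomials of degree at most $K$ with the supremum norm on $[p,\Lambda p]$. By Lemma D.5, evaluation at 0 has norm at most $(1+1/K)^K\le e$. By the Hahn–Banach and Riesz theorems, after normalization there is a signed measure $\chi$ on $[p,\Lambda p]$ with
$$\int d|\chi|=1,\qquad\theta:=\int d\chi\ge\frac1e,\qquad\int\pi^k\,d\chi(\pi)=0\quad(1\le k\le K).$$
In each cell, draw $\pi$ from $|\chi|$ and set $z=\pm\frac{d\chi}{d|\chi|}(\pi)$. Observe each entry of the cell independently with probability $\pi$. Take
$$g=\max\Big\{K,\Big\lfloor\frac{K}{4e\Lambda p}\Big\rfloor\Big\}\ge\frac1{72eK_0\,p}.$$

For a cell of size $g'\le g$, the total variation distance between the two laws is
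$$\sum_{\emptyset\ne S\subseteq[g']}\Big|\int\pi^{|S|}(1-\pi)^{g'-|S|}\,d\chi\Big|\le\sum_{k>K}\binom gk(2\Lambda p)^k .$$
To see the inequality, expand each integrand as $\sum_{S'\supseteq S}\pm\pi^{|S'|}$ and drop the vanishing moments.

If $g=K$, the bound is zero. This covers the case $K<K_0$, since then $1/p<(2K+3)^2<3\Lambda$. Otherwise $K=K_0$ and $2eg\Lambda p\le K/2$, so the bound is at most $2^{-K_0}$. Summing over at most $mn$ cells finishes the proof. ∎

### B. Proof of the lower bounds in Theorems III.1 and III.2

Let $f$ be a linear target with values in a normed space, and let $\hat f$ be an estimator of norm at most $B$. Write $f_T=f(1_{[m]\times T})$. For the priors of Lemma B.1,
$$2\theta\|f_T\|\le\mathbb E_+\|\hat f-f(R)\|+\mathbb E_-\|\hat f-f(R)\|+\frac{2B}{6mn}.$$
Consequently,
$$\sup_{\text{instances}}\mathbb E\|\hat f-f(R)\|\ge\frac{\|f_T\|}6\qquad\text{whenever }\|f_T\|\ge B/n. \tag{7}$$
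Put $w=\min(n,rg)$.

*Theorem III.2.* Assume $x,y\ge0$, and let $T$ index the $w$ largest entries of $y$. Clip the estimator at $B=\|x\|_1\|y\|_1$. Then $f_T=\|x\|_1\|y\|_{(rg)}\ge B/n$, and
$$\|y\|_{(rg)}\ge\min(1,rg/k)\,\|y\|_{(k)}.$$
Inequality (7) gives one term of the theorem in both sampling models. Transposition gives the other.

*Theorem III.1, the terms in $\rho_1$ and $\rho_2$.* Take $f=\mu$ with the norm $\|\cdot\|_{\rm Fr}/\sqrt{ab}$. Clip the entries of the estimator to $[-1,1]$, so that $B=1$. Order the items by community and let $T$ be the first $w$ of them.

If $w\le\beta$, then $\|f_T\|^2=b(w/n)^2$. Otherwise $\|f_T\|^2\ge\lfloor w/\beta\rfloor/b\ge w/(2n)$. In both cases $\|f_T\|\ge1/n$, and
$$\|f_T\|^2\ge\frac w{2n}\min\Big(1,\frac{bw}n\Big).$$
Now $w/n\ge\min(1,\rho_2/4)$ for general sampling, and $w/n\ge\min(1,c\rho_2/\log(2mn))$ for independent sampling. Squaring (7) gives the term in $\rho_2$, capped at 1. Transposition gives the term in $\rho_1$.

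*Theorem III.1, the term $D/N$.* Use known uniform sampling and ratings in $\{\pm1\}$. By symmetry assume $a\ge b$, and put $r'=\min(r,b)$.

Form $r'$ disjoint bundles of $\lfloor b/r'\rfloor$ item communities. The $ar'$ products of a user community with a bundle cover at least half of the blocks. Let $R=\pm\theta'$ on each product and $R=0$ elsewhere, where
$$\theta'^2=\tfrac1{16}\min(1,ar'/N).$$
The rank is at most $r'$. Two choices that differ in one sign have Kullback–Leibler divergence at most $3\theta'^2N/(ar')\le3/16$. By Assouad's lemma the risk is at least $c\theta'^2$. Since $D\le2ar'$, this bounds all three risks below by $c\min(1,D/N)$.

Taking the largest of the three lower bounds completes the proof. ∎

## Appendix C. Proof of Theorem III.3

We plant $r$ weak factors, each of which affects both the ratings and the sampling. We then reverse their effects on the ratings one at a time, and show that each reversal is nearly invisible.

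Put $d=p\sqrt{mn}$ and $\kappa^2=1/(32d)$. Let $K=\lceil C_1\log(2r)\rceil$, with the absolute constant $C_1$ chosen so that $2r2^{-K}\le1/(16K^2)$ for all $r$.

### A. The priors

By Lemma D.5, the functional $P\mapsto P'(0)$ has norm at most $2K^2$ on polynomials of degree at most $K$ on $[0,1]$. As before, there is a signed measure $\chi$ on $[0,1]$ with
$$\int d|\chi|=1,\qquad\int t\,d\chi\ge\frac1{2K^2},\qquad\int t^k\,d\chi=0\quad(2\le k\le K).$$

Independently for $s=1,\dots,r$, draw $t_s$ from $|\chi|$ and draw uniform sign vectors $u^s,v^s$. Put $\lambda_s=\kappa\sqrt{t_s}$. Under the prior $\pm$, put $z_s=\pm\frac{d\chi}{d|\chi|}(t_s)$. Define
$$p_{ij}=p\prod_s(1+\lambda_su_i^sv_j^s),\qquad R_{ij}=\sum_s\frac{z_s\lambda_s}{1-\lambda_s^2}\,(u^s_iv^s_j-\lambda_s).$$
Call the draw *admissible* if it belongs to the class in the theorem. For other draws, let the data be empty.

Fix $s$, and let $p'_{ij}$ and $R'_{ij}$ be the same expressions with factor $s$ omitted. Let $\mathcal G_s$ be the event that
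$$|R'_{ij}|\le\epsilon/4\quad\text{and}\quad|\log(p'_{ij}/p)|\le\epsilon/4\qquad\text{for all }i,j.$$
Both quantities are sums of independent terms bounded by $2\kappa$, with means bounded by $2\kappa^2$. Also $r\kappa^2\le\epsilon^2/(32C\log(2mn))$. For large $C$, Hoeffding's inequality gives
$$\mathbb P(\mathcal G_s^c)\le\delta:=(2mn)^{-10},$$
whichever prior each factor follows. Since $2\kappa\le\epsilon/4$, on $\mathcal G_s$ the draw is admissible for every value of factor $s$.

### B. Reversing one factor

Condition on the other factors, assume that $\mathcal G_s$ holds, and drop the index $s$. Let $\mathbb P'$ be the law of the data under $(p',R')$.

For $w=\pm1$ we have $(1+\lambda w)(w-\lambda)=(1-\lambda^2)w$. It follows that the likelihood ratio of entry $(i,j)$ with respect to $\mathbb P'$ is exactly $1+\lambda u_iv_j\varphi^z_{ij}$, where
$$\varphi_{ij}^z=\begin{cases}1+\dfrac{zZ_{ij}}{1+Z_{ij}R'_{ij}}&\text{if the entry is observed},\\[2mm]-\dfrac{p'_{ij}}{1-p'_{ij}}&\text{otherwise}.\end{cases}$$
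Under $\mathbb P'$, these variables are centered and independent across entries. Their second moments are at most $6p'_{ij}\le8p$.

Call a set $S$ of entries *even* if it meets every row and every column an even number of times. A nonempty even set has even size at least 4. Put $\Phi_S^z=\prod_{(i,j)\in S}\varphi^z_{ij}$. Averaging the likelihood ratio over $u$ and $v$ gives
$$\sum_{S\text{ even}}\lambda^{|S|}\Phi_S^z .$$
The likelihood ratios under the two priors for this factor therefore differ by
$$\sum_{S\text{ even}}\kappa^{|S|}\Big(\int t^{|S|/2}\,d\chi\Big)(\Phi_S^+-\Phi_S^-).$$

The empty set contributes zero, and so does every $S$ with $4\le|S|\le2K$. Terms with different $S$ are orthogonal in $L^2(\mathbb P')$. Put $h=1/(2\sqrt{mn})$, so that $8p\kappa^2=h/2$. The squared norm of the difference is at most
$$4\sum_{S\text{ even},\ |S|\ge2K+2}(h/2)^{|S|}\le4^{-K}\sum_{S\text{ even}}h^{|S|}.$$
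Comparing moments of signs with those of Gaussians, we have
$$\sum_{S\text{ even}}h^{|S|}=\mathbb E\prod_{i,j}(1+hu_iv_j)\le\mathbb E\exp\Big(h\sum_iu_i\sum_jv_j\Big)\le(1-h^2mn)^{-1/2}<2 .$$
The conditional total variation distance is thus at most $2^{-K}$. Reversing the $r$ factors in turn, we obtain
$$\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le r(2^{-K}+\delta). \tag{8}$$

### C. Separation of the means

The coefficient of $J$ in $R$ is $c_0=-\sum_sz_s\lambda_s^2/(1-\lambda_s^2)$. It satisfies $|c_0|\le A:=2r\kappa^2$. Expanding the geometric series gives
$$|\mathbb E_+c_0-\mathbb E_-c_0|\ge2r\kappa^2\Big(\frac1{2K^2}-2\kappa^{2K}\Big)\ge\frac A{4K^2}.$$
The mean entry of $R$ differs from $c_0$ by a sum of independent centered terms. Since $mn\ge d^2$, this difference has $L^2$ norm at most
$$2\kappa\sqrt{r/(mn)}\le A\sqrt{32/(rd)}.$$

Suppose that an estimator has expected absolute error at most $\mathcal E$ on the class. Clip it to $[-A,A]$. Under either prior, the clipped estimator has expected distance from $c_0$ at most $\mathcal E+A\sqrt{32/(rd)}+2A\delta$. By (8), its expectations under the two priors differ by at most $2Ar(2^{-K}+\delta)$. Therefore
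$$\frac A{4K^2}\le2\mathcal E+A\Big(2r2^{-K}+2\sqrt{\frac{32}{rd}}+(2r+4)\delta\Big).$$
The first term in parentheses is at most $1/(16K^2)$. Because $mn\ge d\ge Cr$ and $K^2=O(r)$, the other two sum to at most $1/(16K^2)$ when $C$ is large. Hence
$$\mathcal E\ge\frac A{16K^2}=\frac{r}{256\,dK^2},$$
which proves the theorem. ∎

## Appendix D. Miscellaneous lemmas

**Lemma D.1** (symmetrization and contraction [17]). *Let $A$ have independent entries with $|A_{ij}|\le1$, let $\omega$ be fixed, and let $\Gamma$ be a seminorm. For $k\ge1$,*
$$\mathbb E\,\Gamma(\omega\odot(A-\mathbb EA))^k\le2^k\,\mathbb E\,\Gamma(\sigma\odot\omega\odot A)^k\le2^k\,\mathbb E\,\Gamma(\sigma\odot\omega)^k .$$
*The expected supremum of a centered sum of independent processes is at most twice that of its Rademacher symmetrization. If $\phi$ is 1-Lipschitz with $\phi(0)=0$, then*
$$\mathbb E\sup_x\sum_i\sigma_i\phi(x_i)\le\mathbb E\sup_x\sum_i\sigma_ix_i$$
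*over any bounded set of vectors. With absolute values around the sums, the same holds with a factor 2.*

**Lemma D.2** (Talagrand's inequality [18]). *Let $\eta$ have independent centered entries in $[-1,1]$ with variance $p$. Let $F=\sup_B|\langle\eta,B\rangle|$ over a set of matrices with $\|B\|_\infty\le1$ and $p\|B\|_{\rm Fr}^2\le v$. For $x>0$,*
$$\mathbb P\big(F>C(\mathbb EF+\sqrt{vx}+x)\big)\le e^{-x}.$$

**Lemma D.3** ([19, Theorem 1.1]). *Let $A$ be the adjacency matrix of a graph on $k$ vertices with independent edges, and let $d=k\max_{ij}\mathbb EA_{ij}$. With probability at least $1-k^{-2}$ the following holds. If one deletes the edges incident to any set of at most $10k/d$ vertices, and the resulting graph $A'$ has maximum degree $d'$, then*
$$\|A'-\mathbb EA\|\le C(\sqrt d+\sqrt{d'}).$$

**Lemma D.4.** *Let $A$ have independent centered entries, with $k$ rows and columns in total.*

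*(i) By [20],*
$$\mathbb E\|A\|\le C\Big[\max_i\Big(\sum_j\mathbb EA_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EA_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EA_{ij}^4\Big)^{1/4}\Big].$$

*(ii) By [21], if $|A_{ij}|\le1$ and $\mathbb EA_{ij}^2\le p$, then $\mathbb P(\|A\|>C\sqrt{pk}+h)\le ke^{-h^2/C}$ for all $h>0$.*

**Lemma D.5** (Chebyshev and Markov). *Every polynomial $P$ of degree at most $K$ satisfies, for $\Lambda>1$,*
$$|P(0)|\le\Big(\frac{\sqrt\Lambda+1}{\sqrt\Lambda-1}\Big)^K\max_{[1,\Lambda]}|P|,\qquad|P'(0)|\le2K^2\max_{[0,1]}|P| .$$
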